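\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\inj}{inj}

\title{Double Concentration of Distance Kernels and Quarter Pinching in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For concentrated data in $\mathbb{R}^n$, the second singular value of the distance matrix is about $n$ times smaller than the first, although concentration of the entries only explains a factor $\sqrt n$. We ask whether this double concentration survives on positively curved manifolds, and show that it has a phase transition at quarter pinching. Among closed simply connected $n$-manifolds with sectional curvature in $[1,\Lambda]$, the largest possible second singular value of the geodesic distance kernel has order $n^{-1}$ if $\Lambda<4$, $n^{-2/3}$ if $\Lambda=4$, and $n^{-1/2}$ if $\Lambda>4$. We determine it up to absolute constants for all $n$ and $\Lambda$; the critical window has width $n^{-1/3}$. We also find the sharp pinching threshold for mixtures, and prove that nonnegatively curved homogeneous spaces need no pinching at all.
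\end{abstract}

\section{Introduction}

Given points sampled from a high dimensional space, spectral methods look for structure in the leading eigenvectors of a matrix built from their pairwise distances. To interpret the output, one needs to know how large the eigenvalues can be when the data forms a single cluster.

A first answer comes from concentration of measure. Gromov and Milman \cite{GM} showed that on an $n$-manifold at least as curved as the unit sphere, $1$-Lipschitz functions fluctuate by $O(1/\sqrt n)$. The distance kernel is then nearly constant, and all its singular values but one are $O(1/\sqrt n)$. In Euclidean space much more is true. El Karoui \cite{EK} showed that for data with independent coordinates, smooth radial kernel matrices are asymptotically linear in the Gram matrix (see also \cite{AR} for deviation bounds). Assuming only concentration, Cohen-Steiner and De Vitis \cite{CD} proved that a radial kernel is very close in operator norm to a function of its first argument plus a function of its second. For a concentrated measure with variance of order $n$, the ratio of the two top singular values of the distance kernel is therefore at least of order $n$. For a mixture of $k$ such measures, at most $k$ eigenvalues of each sign are significant. They called this phenomenon double concentration, and pointed out that their proof depends on a bound for the cross derivative of the Euclidean distance.

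Positively curved manifolds are the classical source of concentration, and \cite{CD} mentions them as such. However, the geodesic distance satisfies no such bound, since it is singular along the cut locus. The spectrum of geodesic distance kernels has been studied in fixed dimension by Bogomolny, Bohigas and Schmit \cite{BBS}. It also appears in work on multidimensional scaling \cite{ABK,KST,LM}, where spheres and flat tori are treated by harmonic analysis. Steinerberger \cite{St} described the first eigenvector for arbitrary finite metric spaces. For general positively curved manifolds, we know of no bound on the second singular value better than $O(1/\sqrt n)$, and of no example attaining it.

This paper determines when double concentration holds in positive curvature. The answer involves the constant of the sphere theorem. For simply connected manifolds with curvature between $1$ and $\Lambda$, the Euclidean rate $1/n$ persists for every $\Lambda<4$. For every $\Lambda>4$ it can fail completely, with arbitrarily many eigenvalues of order $1/\sqrt n$. At $\Lambda=4$ the sharp rate is $n^{-2/3}$. The upper bounds hold for arbitrary concentrated measures. They combine the argument of \cite{CD}, which we apply away from the cut locus, with a second estimate that ignores the cut locus and improves as the typical distance approaches $\pi/2$.

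For mixtures whose components have mean internal distance at least $R$, we show that the eigenvalue count of \cite{CD} remains valid for $\Lambda<(1-R/\pi)^{-2}$, and fails for any larger $\Lambda$. Finally, we prove double concentration on every compact homogeneous space of nonnegative curvature.

Sections \ref{s:main} to \ref{s:hom} state the results, and the proofs follow in the same order. The constants hidden in $O()$, $\Omega()$ and $\Theta()$ are absolute. We freely use the comparison theorems of Rauch and Toponogov \cite{CE}.

\section{Kernels on positively curved manifolds}\label{s:main}

Let $M$ be a closed connected Riemannian manifold of dimension $n\ge2$, with geodesic distance $d$, sectional curvature $\sec$ and injectivity radius $\inj M$. As in \cite{CD}, a probability measure $\mu$ has \emph{$\sigma$-concentration} if every $1$-Lipschitz function $f$ satisfies
$$\mu\{|f-\mathrm{median}(f)|\ge t\}\le 2e^{-t/\sigma}\qquad (t>0).$$
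If $\mu$ and $\nu$ have this property and $F(x,y)$ is $1$-Lipschitz in each variable, then averaging one variable at a time gives
\begin{equation}\label{e:L4}
\Big\|F-\iint F\dd\mu\dd\nu\Big\|_{L^4(\mu\otimes\nu)}=O(\sigma).
\end{equation}
The normalized volume has $O(\lambda_1(M)^{-1/2})$-concentration, where $\lambda_1(M)$ is the spectral gap of the Laplacian \cite{GM}. If $\sec\ge1$, then $\lambda_1(M)\ge n$ by Lichnerowicz's theorem, and the diameter is at most $\pi$.

We write $m(\mu,\nu)=\iint d\dd\mu\dd\nu$ and $m(\mu)=m(\mu,\mu)$. For a function $h$, let $\Phi_h$ be the integral operator on $L^2(\mu)$ with kernel $h(d(x,y))$. The operator with kernel $d$ is denoted by $D$, and its singular values by $s_1(D)\ge s_2(D)\ge\dots$ For an independent sample $x_1,\dots,x_N$, the spectrum of the matrix $(h(d(x_i,x_j))/N)$ converges almost surely to that of $\Phi_h$ \cite{KG}, so we work with operators throughout. Clearly $m(\mu)\le s_1(D)\le\mathrm{diam}\,M$. Since a constant kernel has rank one, (\ref{e:L4}) gives
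\begin{equation}\label{e:triv}
\sum_{j\ge2}s_j(D)^2\le\|d-m(\mu)\|_{L^2(\mu\otimes\mu)}^2=O(\sigma^2).
\end{equation}

For a kernel $K$, we set
$$\|K\|_{\mu,\nu}=\sup_{f,g}\iint K(x,y)f(x)g(y)\dd\mu(x)\dd\nu(y),$$
where $f$ and $g$ range over unit vectors of mean zero in $L^2(\mu)$ and $L^2(\nu)$. This is the operator norm of $K$ once its rows and columns have been centered. It does not change when a constant is added to $K$, and it is at most $\|K\|_{L^2(\mu\otimes\nu)}$. Hence concentration alone gives
\begin{equation}\label{e:triv2}
\|d\|_{\mu,\nu}=O(\sigma).
\end{equation}
Double concentration is the improvement from $\sigma$ to $\sigma^2$.

\subsection{Main results}

Our first result shows that the behavior changes when the injectivity radius crosses $\pi/2$. It does not involve the dimension.

\begin{theorem}\label{t:gen}
Assume that $\sec\ge1$ and $\inj M\ge\pi/2+\theta$, where $\theta$ may have either sign. If $\mu$ has $\sigma$-concentration and $m(\mu)>0$, then $\|d\|_{\mu,\mu}$ and $s_2(D)$ are both $O(\sigma^2/m(\mu)+\omega)$, where
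$$\omega=\begin{cases}
\sigma^2/\theta&\text{if }\theta\ge\sigma^{2/3},\\
\sigma^{4/3}&\text{if }|\theta|\le\sigma^{2/3},\\
\sigma\sqrt{|\theta|}&\text{if }\theta\le-\sigma^{2/3}.
\end{cases}$$
\end{theorem}

All three regimes occur, already for the volume measure. For $\Lambda\ge1$, let $S_n(\Lambda)$ be the supremum of $s_2(D)$ over closed simply connected $n$-manifolds with $1\le\sec\le\Lambda$, equipped with their normalized volume.

\begin{theorem}\label{t:pinch}
For all $n\ge2$ and $\Lambda\ge1$,
$$S_n(\Lambda)=\begin{cases}
\Theta\left(\dfrac1{(4-\Lambda)\,n}\right)&\text{if }\Lambda\le4-n^{-1/3},\\[3mm]
\Theta\left(n^{-2/3}\right)&\text{if }|\Lambda-4|\le n^{-1/3},\\[2mm]
\Theta\left(\sqrt{\dfrac{\min(\Lambda-4,1)}{n}}\right)&\text{if }\Lambda\ge4+n^{-1/3}.
\end{cases}$$
\end{theorem}

The proof shows that $s_1(D)=\Theta(1)$ whenever $\Lambda\le4$, and also in all the examples giving the lower bounds. So the gap $s_1(D)/s_2(D)$ is at least of order $n$ under strict quarter pinching, while it can drop to $n^{2/3}$ at quarter pinching and to $\sqrt n$ just beyond. Simple connectivity is used only to bound the injectivity radius. We do not know whether it can be dropped.

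The transition is not special to the kernel $d$. By Lemma \ref{l:lin} below, $\|h(d)\|_{\mu,\mu}$ equals $|h'(m(\mu))|\,\|d\|_{\mu,\mu}$ up to $O(\sigma^2\|h''\|_\infty)$, and our lower bounds hold for $\|d\|_{\mu,\mu}$ as well. The geodesic Gaussian kernel, for example, loses double concentration at the same threshold.

\subsection{Distance matrices past the threshold}

One might hope that for $\Lambda>4$ the failure is confined to a bounded number of eigenvalues. This is not the case.

\begin{proposition}\label{p:many}
For every $\Lambda>4$ there are rotationally symmetric metrics on the spheres $S^n$, with $1\le\sec\le\Lambda$, such that for the normalized volume
$$\liminf_{n\to\infty}\sqrt n\,s_j(D)>0\quad\text{for every }j.$$
For fixed $j$ and large $n$, the eigenfunctions associated with $s_1(D),\dots,s_j(D)$ depend only on the latitude.
\end{proposition}

These metrics can be taken to have curvature $1$ outside an arbitrarily thin band around the equator. Nevertheless, a spectral embedding using any fixed number of dominant eigenfunctions of $D$ collapses the whole manifold to a curve.

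\section{Mixtures}\label{s:mix}

Consider now a mixture $\mu=\sum_{i=1}^kw_i\mu_i$. In Euclidean space, the number of large eigenvalues of either sign is a lower bound for $k$ \cite{CD}. On a manifold, two components may lie near each other's cut locus even if neither lies near its own. The relevant threshold then depends on how spread out the components are. For $0<R<\pi/2$, let
$$\Lambda_R=(1-R/\pi)^{-2}\in(1,4).$$

\begin{theorem}\label{t:mix}
Let $0<R<\pi/2$.
\begin{enumerate}
\item Assume that $\sec\ge1$ and $\inj M\ge\pi-R+\eta$, with $0<\eta\le R$. Assume that each $\mu_i$ has $\sigma$-concentration and that $m(\mu_i)\ge R$. Then for $h\in C^2[0,\pi]$,
$$\varepsilon:=\max_{i,j}\|h(d)\|_{\mu_i,\mu_j}=O\left(\sigma^2\left(\|h''\|_\infty+\frac{\|h'\|_\infty}{\eta}\right)\right),$$
and $\Phi_h$ has at most $k$ eigenvalues above $\varepsilon$ and at most $k$ below $-\varepsilon$. If $M$ is simply connected and $1\le\sec\le\Lambda<\Lambda_R$, this applies with $\eta=\pi/\sqrt\Lambda-\pi+R$.
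\item Let $\Lambda>\Lambda_R$. For all large $n$ there is a metric on $S^n$ with $1\le\sec\le\Lambda$, and an equal weight mixture of two measures with $O(1/\sqrt n)$-concentration and $m(\mu_i)\ge R$, such that $\liminf_n\sqrt n\,s_j(D)>0$ for every $j$.
\end{enumerate}
\end{theorem}

Thus below $\Lambda_R$ the eigenvalue count of \cite{CD} holds wherever the components are placed. Above $\Lambda_R$, two components can produce arbitrarily many eigenvalues of order $\sigma$.

\section{Homogeneous spaces}\label{s:hom}

The sphere theorem is sharp because of the projective spaces, and one could expect them to explain Theorem \ref{t:pinch} too. They do not, since homogeneity restores double concentration regardless of the cut locus.

\begin{theorem}\label{t:hom}
Assume that $\sec\ge0$ and that the isometry group of $M$ is transitive. For the normalized volume $\mu$,
$$\|d^2\|_{\mu,\mu}\le\frac4{\lambda_1(M)}\qquad\text{and}\qquad\frac{s_2(D)}{s_1(D)}=O\left(\frac1{\lambda_1(M)\,m(\mu)^2}\right).$$
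\end{theorem}

The second bound is the square of the one given by (\ref{e:triv}). The first says that the eigenvalues of classical multidimensional scaling, whose kernel is $-d^2/2$ with rows and columns centered, are at most $2/\lambda_1(M)$ in absolute value. The circle attains $1/\lambda_1(M)$. The theorem covers Grassmannians, flat tori and compact Lie groups with bi-invariant metrics.

\section{Proof of Theorem \ref{t:gen}}

The argument is easiest to describe when $\inj M=\pi/2$. Write $m(\mu)=\pi/2-\tau$. Typical pairs stay at distance about $\tau$ from the cut locus, which gives a bound $\sigma^2/\tau$. When $\tau$ is small, Toponogov's theorem forces the geodesics from a given point to two random points to be nearly orthogonal, which gives a bound $\sigma\sqrt{\tau+\sigma}$. The two bounds meet at $\tau=\sigma^{2/3}$.

\subsection{Linearization}

\begin{lemma}\label{l:lin}
Let $\mu$ and $\nu$ have $\sigma$-concentration, let $m=m(\mu,\nu)$, and let $h$ be $C^2$. Then
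$$\Big|\iint h(d)\dd\mu\dd\nu-h(m)\Big|\quad\text{and}\quad\Big|\,\|h(d)\|_{\mu,\nu}-|h'(m)|\,\|d\|_{\mu,\nu}\Big|$$
are $O(\sigma^2\|h''\|_\infty)$. If $\nu=\mu$, then $s_2(D)\le\|d\|_{\mu,\mu}+O(\sigma^2/m)$.
\end{lemma}

\begin{proof}
The remainder $h(d)-h(m)-h'(m)(d-m)$ is bounded by $\|h''\|_\infty(d-m)^2/2$. By (\ref{e:L4}) its $L^2$ norm is $O(\sigma^2\|h''\|_\infty)$, which proves the first two claims. For the last one, let $e(x)=\int d(x,y)\dd\mu(y)-m$, so that $\|e\|_2=O(\sigma)$. The centered kernel $d^\circ=d-m-e(x)-e(y)$ has operator norm $\|d\|_{\mu,\mu}$, and
$$d=\frac{(m+e(x))(m+e(y))}m-\frac{e(x)e(y)}m+d^\circ.$$
The first term has rank one and the second has norm $O(\sigma^2/m)$.
\end{proof}

\subsection{Away from the cut locus}

\begin{lemma}\label{l:cross}
Assume that $\sec\ge0$ and that $\eta\le d(x,y)\le\inj M-\eta$ for some $\eta>0$. Then $|\partial_v\partial_wd|\le2/\eta$ for all unit vectors $v\in T_xM$ and $w\in T_yM$.
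\end{lemma}

\begin{proof}
Let $z$ be the midpoint of the minimal geodesic from $x$ to $y$. Extend this geodesic by $\eta/2$ at both ends, to points $x'$ and $y'$. The extension is still minimal, so for all $\tilde x,\tilde y$,
$$d(x',y')-d(x',\tilde x)-d(\tilde y,y')\le d(\tilde x,\tilde y)\le d(\tilde x,z)+d(z,\tilde y),$$
with equality at $(x,y)$. The three functions are smooth near $(x,y)$. In nonnegative curvature, the Hessian of $d(\cdot,q)$ is at most $1/d(\cdot,q)$. Hence the Hessian of $d$ on $M\times M$ at $(x,y)$ has its eigenvalues in $[-2/\eta,2/\eta]$. We evaluate it on $(v,0)$ and $(0,w)$.
\end{proof}

\begin{proposition}\label{p:A}
Assume that $\sec\ge0$, that $\mu$ and $\nu$ have $\sigma$-concentration, and that $\eta\le m(\mu,\nu)\le\inj M-\eta$ for some $\eta>0$. Then $\|d\|_{\mu,\nu}=O(\sigma^2/\eta)$.
\end{proposition}

\begin{proof}
Let $m=m(\mu,\nu)$. Choose a smooth $\chi$ such that $\chi'$ is supported in $[m-\eta/2,m+\eta/2]$, with $\chi'(m)=1$, $|\chi'|\le1$ and $|\chi''|=O(1/\eta)$. By Lemma \ref{l:lin}, it suffices to bound $\|K\|_{\mu,\nu}$ for $K=\chi(d)$. This kernel is smooth on all of $M\times M$, and by Lemma \ref{l:cross},
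$$|\partial_v\partial_wK|=|\chi''(d)\,\partial_vd\,\partial_wd+\chi'(d)\,\partial_v\partial_wd|=O(1/\eta).$$
We now use concentration twice, as in \cite{CD}. Let $g\in L^2(\nu)$ have mean zero and norm one, and let $F(x)=\int K(x,y)g(y)\dd\nu(y)$. Then $\partial_vF(x)$ is the covariance of $g$ with the $O(1/\eta)$-Lipschitz function $\partial_vK(x,\cdot)$, so $|\partial_vF|=O(\sigma/\eta)$. Thus $F$ is $O(\sigma/\eta)$-Lipschitz, and its standard deviation under $\mu$ is $O(\sigma^2/\eta)$.
\end{proof}

\subsection{Near distance $\pi/2$}

The first claim below is a known type of inequality, obtained by integrating Toponogov's theorem as in \cite{LS,Sturm}. For the second, we use a third moment to turn the one-sided comparison into a two-sided one.

\begin{proposition}\label{p:B}
Assume that $\sec\ge1$. Every probability measure $\mu$ satisfies $\iint\cos d\dd\mu\dd\mu\ge0$. If $\mu$ has $\sigma$-concentration and $m=m(\mu)$, then
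$$\|\cos d\|_{\mu,\mu}=O\left(\sigma\sqrt{\max(\cos m,0)+\sigma}\right).$$
\end{proposition}

\begin{proof}
Cut loci have volume zero, and being a cut point is a symmetric relation. By Fubini's theorem, for volume-almost every $x$ the cut locus of $x$ is $\mu$-negligible. Fix such an $x$. For $y$ outside its cut locus, let $u(y)\in T_xM$ be the gradient of $\cos d(\cdot,y)$ at $x$. It has length $\sin d(x,y)$ and points along the minimal geodesic toward $y$.

Let $y,z$ be independent with law $\mu$, and let $W=\langle u(y),u(z)\rangle$. Toponogov's theorem for the hinge at $x$, combined with the spherical law of cosines, gives
\begin{equation}\label{e:top}
W\le\cos d(y,z)-\cos d(x,y)\cos d(x,z).
\end{equation}
Taking expectations yields $\E\cos d(y,z)\ge\|\E u(y)\|^2+(\E\cos d(x,y))^2\ge0$, which is the first claim.

For $A,B\in[-1,1]$ we have $-AB\le(A-B)^2/4\le|A-B|/2$. So (\ref{e:top}) implies
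$$W\le\cos m+|d(y,z)-m|+\tfrac12|d(x,y)-d(x,z)|.$$
Put $t=\max(\cos m,0)+\sigma$. By (\ref{e:L4}), the positive part of $W$ satisfies $\|W_+\|_3=O(t)$. On the other hand, $\E W^3=\|\E\,u(y)^{\otimes3}\|^2\ge0$. Therefore
$$\E|W|^3=2\,\E W_+^3-\E W^3=O(t^3).$$
The matrix $Q=\E\,u(y)\otimes u(y)$ has squared Frobenius norm $\E W^2$, so its operator norm is $O(t)$.

Let $g$ be a unit vector of $L^2(\mu)$, and let $F=\int\cos d(\cdot,y)g(y)\dd\mu(y)$. This function is Lipschitz. By dominated convergence it is differentiable at $x$, with gradient $\E\,u(y)g(y)$. By the Cauchy--Schwarz inequality, this gradient has length at most $\|Q\|^{1/2}$. As this holds for almost every $x$, the function $F$ is $O(\sqrt t)$-Lipschitz, and its standard deviation is $O(\sigma\sqrt t)$.
\end{proof}

\subsection{Combining the two estimates}

Let $m=m(\mu)$. By Lemma \ref{l:lin}, we only need to bound $\|d\|_{\mu,\mu}$. Since $m\le\pi$, (\ref{e:triv2}) allows us to assume that $\sigma$ is below a small absolute constant. Proposition \ref{p:B} and Lemma \ref{l:lin} give $\cos m\ge-O(\sigma^2)$, that is,
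\begin{equation}\label{e:m}
m\le\pi/2+O(\sigma^2).
\end{equation}

If $\theta\ge\sigma^{2/3}$, then $\inj M-m\ge\theta/2$ by (\ref{e:m}). Proposition \ref{p:A} with $\eta=\min(m,\theta/2)$ gives the result.

Otherwise let $\tau=\max(|\theta|,\sigma^{2/3})$, so that $\omega=\sigma\sqrt\tau\ge\sigma^2/\tau$. By (\ref{e:triv2}) we may assume that $\tau\le1/4$. If $m\le\pi/2-2\tau$, then $\inj M-m\ge\tau$, and Proposition \ref{p:A} gives the bound $O(\sigma^2/m+\sigma^2/\tau)$. If $m>\pi/2-2\tau$, then $\cos m\le2\tau$, and $\sin m\ge1/2$ by (\ref{e:m}). In that case Lemma \ref{l:lin} and Proposition \ref{p:B} give
$$\|d\|_{\mu,\mu}\le2\|\cos d\|_{\mu,\mu}+O(\sigma^2)=O(\sigma\sqrt\tau).$$
This proves the theorem.

\section{Proof of Theorem \ref{t:pinch}}

\subsection{Upper bounds}

We use the following estimate. It is due to Klingenberg \cite{Kl} for $\Lambda<4$, to Cheeger--Gromoll \cite{CG} and Klingenberg--Sakai \cite{KS} for $\Lambda=4$, and to Abresch and Meyer \cite{AM} beyond.

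\begin{theorem*}
There is a constant $\Lambda_0\in(4,5]$, independent of the dimension, such that every closed simply connected manifold with $1\le\sec\le\Lambda\le\Lambda_0$ satisfies
\begin{equation}\label{e:inj}
\inj M\ge\pi/\sqrt\Lambda.
\end{equation}
\end{theorem*}

Assume that $\Lambda\le\Lambda_0$, and let $\ell=\pi/\sqrt\Lambda$. By Rauch's theorem, the area of the distance spheres around any point is nondecreasing up to radius $\ell/2$. Balls of radius $\ell/4$ thus have measure at most $1/2$. Hence $m(\mu)\ge\ell/8$ and $s_1(D)=\Theta(1)$. We apply Theorem \ref{t:gen} with $\sigma=\Theta(1/\sqrt n)$ and $\theta=\ell-\pi/2$. Since $\theta$ is $4-\Lambda$ times a factor $\Theta(1)$, the upper bounds follow.

If $\Lambda>\Lambda_0$, then either $\Lambda\ge4+n^{-1/3}$ or $n=O(1)$. In both cases the claimed order is $1/\sqrt n$, and (\ref{e:triv}) suffices.

\subsection{A family of oblate spheres}

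On an oblate surface of revolution, it is classical that the equator stops minimizing before it reaches the antipode. In high dimension almost all the volume lies near the equator, and we arrange for this loss of minimality to occur near the typical distance.

Fix $1\le\Lambda\le\Lambda_0$ and $0<b\le1/10$, and put $\lambda=\sqrt\Lambda$. Let $\kappa:\mathbb{R}\to[1,\Lambda]$ be smooth and even, equal to $\Lambda$ on $[-b,b]$ and to $1$ outside $[-2b,2b]$. Let $\psi$ solve
$$\psi''=-\kappa\psi,\qquad\psi(0)=1,\qquad\psi'(0)=0.$$
By Sturm comparison, its first positive zero $L$ lies in $[\pi/(2\lambda),\pi/2]$, we have $\psi(r)\le\cos r$ for $|r|\le L$, and $\psi(r)\ge\cos\lambda r$ for $|r|\le\pi/(2\lambda)$. Moreover $\psi$ decreases on $[0,L]$ and equals $\cos\lambda r$ on $[-b,b]$. With $a=1/|\psi'(L)|$, let $M_n$ be the sphere with metric
$$\mathrm{d}r^2+a^2\psi(r)^2g_{S^{n-1}},\qquad|r|\le L.$$
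We call $r$ the latitude. Near the poles $a\psi(r)=\sin(L-|r|)$, so the metric is smooth.

\begin{lemma}\label{l:curv}
The manifold $M_n$ satisfies $1\le\sec\le\Lambda$, and $1-40b^2\le a\le1$. Under the normalized volume, the density of $\sqrt n\,r$ is $\Omega(1)$ on $I=[-1/3,1/3]$.
\end{lemma}

\begin{proof}
The sectional curvatures of this warped product lie between $-\psi''/\psi=\kappa$ and the curvature of the planes tangent to $S^{n-1}$. For $r\ge0$ the latter is
$$\frac{1-a^2\psi'(r)^2}{a^2\psi(r)^2}=\frac{\psi'(L)^2-\psi'(r)^2}{\psi(r)^2}=\frac{\int_r^L\kappa\,(-\psi^2)'}{\int_r^L(-\psi^2)'},$$
which is a weighted average of $\kappa$. At $r=0$ the same identity gives
$$1\le a^{-2}\le1+(\Lambda-1)(1-\psi(2b)^2)\le1+80b^2.$$
Finally, the density of $r$ is proportional to $\psi^{n-1}$. We have $\int_{-L}^L\psi^{n-1}=O(1/\sqrt n)$ because $\psi\le\cos$, and $\psi^{n-1}\ge(1-\frac1{2n})^{n-1}\ge1/2$ when $\sqrt n\,r\in I$.
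\end{proof}

Let $\rho(r,r',\alpha)$ be the distance on the surface $M_2$ between the points of latitudes $r,r'$ and longitudes $0,\alpha$, where $\alpha\in[0,\pi]$. The distance in $M_n$ between $(r,\xi)$ and $(r',\xi')$ is $\rho(r,r',\angle(\xi,\xi'))$. Indeed, both points lie on a copy of $M_2$, and the map $(t,\zeta)\mapsto(t,\angle(\xi,\zeta))$ from $M_n$ to $M_2$ does not increase lengths. For $r,r'\ge0$, define
$$\Gamma(r,r',\alpha)=\rho(r,-r',\alpha)-\rho(r,r',\alpha).$$
A path between opposite hemispheres can be reflected from a point where it meets the equator, so $\Gamma\ge0$.

For two independent uniform points of $M_n$, the variables $r,r',\alpha$ are independent. The latitudes are symmetric, and $\alpha$ has density proportional to $\sin^{n-2}\alpha$. The function $f=\mathrm{sign}(r)$ has mean zero and norm one, and
$$\langle Df,f\rangle=-\tfrac12\E\,\Gamma(|r|,|r'|,\alpha).$$
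So the least eigenvalue of $D$ is at most this number, while the largest is at least $m(\mu)\ge|\langle Df,f\rangle|$. Hence
\begin{equation}\label{e:test}
\min\big(s_2(D),\|d\|_{\mu,\mu}\big)\ge\tfrac12\E\,\Gamma(|r|,|r'|,\alpha).
\end{equation}
Since $\Gamma\ge0$, it suffices to bound $\Gamma$ from below on an event of probability $\Omega(1)$.

\subsection{Lower bound above the threshold}

We measure the angle between a geodesic of $M_2$ and a parallel in $[0,\pi/2]$. By Clairaut's relation, $\psi(r)$ times the cosine of this angle is constant along the geodesic. Also, multiplying longitudes by $\lambda a$ identifies the band $|r|\le b$, locally, with an equatorial band of the round sphere of curvature $\Lambda$.

\begin{lemma}\label{l:angle}
Let $\alpha\in(0,\pi)$ satisfy $\lambda a\alpha>\pi$. Consider a minimal geodesic of $M_2$ between two points other than the poles, with longitudes $0$ and $\alpha$. If it meets the equator at an angle $\beta$, then $\beta\ge\lambda b$.
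\end{lemma}

\begin{proof}
The geodesic is not a meridian, so it avoids the poles and its longitude is monotone. The total change of longitude is $\alpha+2\pi j$ for some integer $j$. We have $j=0$, since otherwise multiplying the longitude by $\alpha/(\alpha+2\pi j)$ would shorten the curve.

Suppose that the geodesic stays in the band $|r|\le b$. It then corresponds to an arc of a great circle on the sphere of curvature $\Lambda$, along which the longitude changes by $\lambda a\alpha>\pi$. Its length therefore exceeds $\pi/\lambda$. As the curvature along it is $\Lambda$, it has an interior conjugate point, which contradicts minimality. So it contains a point with $|r|>b$, and Clairaut's relation gives $\cos\beta\le\psi(b)=\cos\lambda b$.
\end{proof}

\begin{lemma}\label{l:corner}
For such an $\alpha$ and $r,r'\in(0,L)$, we have $\Gamma(r,r',\alpha)\ge\min(r,r')\sin\lambda b$.
\end{lemma}

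\begin{proof}
A minimal geodesic from $(r,0)$ to $(-r',\alpha)$ crosses the equator at a point $p$, with angle $\beta\ge\lambda b$. Along it, $\dot r^2=1-\cos^2\beta/\psi^2\le\sin^2\beta$. The two pieces on either side of $p$ thus have length at least $l=\min(r,r')/\sin\beta$.

Reflect the second piece in the equator. We obtain a path from $(r,0)$ to $(r',\alpha)$, of length $\rho(r,-r',\alpha)$, with a corner of angle $\pi-2\beta$ at $p$. By Toponogov's theorem, the two points at distance $l$ from $p$ along this path are within $2l\cos\beta$ of each other. Cutting the corner saves at least
$$2l(1-\cos\beta)\ge l\sin^2\beta=\min(r,r')\sin\beta.\qedhere$$
\end{proof}

Let $4<\Lambda\le\Lambda_0$ and take $b=\sqrt{\Lambda-4}/30$. Then $\lambda a\ge\lambda-90b^2>2$, so Lemma \ref{l:corner} applies whenever $\pi/2\le\alpha<\pi$. This event has probability $1/2$. By Lemma \ref{l:curv}, $\E\min(|r|,|r'|)=\Omega(1/\sqrt n)$. Hence (\ref{e:test}) gives $S_n(\Lambda)=\Omega(\sqrt{(\Lambda-4)/n})$. The case $\Lambda>\Lambda_0$ follows because $S_n$ is nondecreasing.

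\subsection{Lower bound below and at the threshold}

Let $1\le\Lambda\le4-n^{-1/3}$. Put $\delta=\pi-\lambda\pi/2$, so that $\delta=\Theta(4-\Lambda)$ and $\delta\le\pi/2$, and take $b=\sqrt\delta/30$. Since $b\delta=\Omega(1/\sqrt n)$, we can choose $\varepsilon=\Theta(1/\sqrt n)$ with $\varepsilon\le b\delta/10$ and $\sqrt n\,\varepsilon\le1/3$. Assume that
\begin{equation}\label{e:event}
\pi/2-\delta/4\le\alpha\le\pi/2,\qquad|r|,|r'|\le\varepsilon.
\end{equation}
By Lemma \ref{l:curv}, the angle $T=\lambda a\alpha$ satisfies $\delta\le\pi-T<2\delta$.

On the sphere of curvature $\Lambda$, consider the shortest arc between the points with angular latitudes $\lambda r,\lambda r'$ and longitudes $0,T$. At longitude $t$, the tangent of its angular latitude is
$$\frac{\tan(\lambda r)\sin(T-t)+\tan(\lambda r')\sin t}{\sin T}.$$
In absolute value this is at most $\tan(\lambda\varepsilon)/\cos(T/2)\le2\pi\lambda\varepsilon/\delta<\lambda b$. So the arc stays in the band, and corresponds to a geodesic of $M_2$ from $(r,0)$ to $(r',\alpha)$. That geodesic is shorter than $\pi/\lambda$, hence minimal by (\ref{e:inj}). Therefore $\lambda\rho(r,r',\alpha)<\pi$ and
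$$\cos\lambda\rho(r,r',\alpha)=\sin\lambda r\sin\lambda r'+\cos\lambda r\cos\lambda r'\cos T.$$

Take $r,r'>0$ and write $\rho_\pm=\rho(r,\pm r',\alpha)$. Since $\lambda\rho(0,0,\alpha)=T$, the triangle inequality gives $\pi-\lambda\rho_+\le2\delta+2\lambda\varepsilon\le3\delta$. Using $\sin t\le\pi-t$, we get
$$2\sin\lambda r\sin\lambda r'=\int_{\lambda\rho_+}^{\lambda\rho_-}\sin t\dd t\le3\delta\lambda\,\Gamma(r,r',\alpha).$$
Thus $\Gamma(|r|,|r'|,\alpha)=\Omega(1/(n\delta))$ when (\ref{e:event}) holds and $|r|,|r'|\ge\varepsilon/2$. This event has probability $\Omega(1)$, by Lemma \ref{l:curv} and because $\delta=\Omega(1/\sqrt n)$. By (\ref{e:test}), $S_n(\Lambda)=\Omega(1/(n(4-\Lambda)))$.

Finally, if $|\Lambda-4|\le n^{-1/3}$, then $S_n(\Lambda)\ge S_n(4-n^{-1/3})=\Omega(n^{-2/3})$. This completes the proof of Theorem \ref{t:pinch}.

\subsection{Proof of Proposition \ref{p:many}}

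We now fix $\Lambda$, $b$ and $\kappa$, and let $n$ grow. Let $p_n$ be the law of the latitude on $M_n$. The next lemma will also serve for mixtures.

\begin{lemma}\label{l:rank}
Let $\alpha_0\in(0,\pi)$ satisfy $\lambda a\alpha_0>\pi$. Let $\alpha_n\in[0,\pi]$ be random angles such that $Z_n=\sqrt n(\alpha_n-\alpha_0)$ is bounded in $L^2$ and converges in law. Let $T_n$ be the operator on $L^2(p_n)$ with kernel $\E\rho(r,r',\alpha_n)$. Then $\liminf_n\sqrt n\,s_j(T_n)>0$ for every $j$.
\end{lemma}

\begin{proof}
Let $\rho_0=\rho(0,0,\alpha_0)$. Let $B$ be the compact set of angles at which minimal geodesics from $(0,0)$ to $(0,\alpha_0)$ leave the equator. By Lemma \ref{l:angle}, $B\subset[\lambda b,\pi/2]$. Such a geodesic does not meet the equator in its interior, since a reflection would then produce a minimal path with a corner. So it returns from the hemisphere it entered, with the same angle by Clairaut's relation. Its mirror image is minimal too.

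By the first variation formula (see \cite[Section 4.5]{BBI}), a one-sided directional derivative of the distance is the minimum, over minimal geodesics, of the first variation of length. Here this says that
$$G_n(u,v,z)=\sqrt n\left(\rho\Big(\frac u{\sqrt n},\frac v{\sqrt n},\alpha_0+\frac z{\sqrt n}\Big)-\rho_0\right)$$
converges pointwise to $G(u+v,z)$, where
$$G(t,z)=\min_{\beta\in B}\,(az\cos\beta-|t|\sin\beta).$$
The $G_n$ vanish at the origin and are $1$-Lipschitz in each variable, so the convergence is locally uniform. Let $Z$ be the limit in law of $Z_n$, and let $H(t)=\E G(t,Z)$. Since the $Z_n$ are uniformly integrable, $H_n(u,v)=\E G_n(u,v,Z_n)$ converges uniformly on $I\times I$ to $H(u+v)$.

The function $H$ is concave, and $H(t)\le H(0)-|t|\sin\lambda b$, so it is not differentiable at $0$. We claim that the kernel $H(u+v)$ has infinite rank on $L^2(I)$. If not, the functions $H(\cdot+v)$ on $I$, for $v\in I$, would be linear combinations of finitely many of them. By concavity they would all be differentiable outside one countable set. But $H(\cdot+v)$ is not differentiable at $-v$, a contradiction. It follows that each $s_j(H_n)$ has a positive limit.

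Subtracting the constant $\rho_0$ from the kernel of $T_n$ is a rank one perturbation. Compress the resulting operator to the latitudes with $\sqrt n\,r\in I$. Up to a unitary map, we get the operator on $L^2(I)$ with kernel $n^{-1/2}\sqrt{q_n(u)}\,H_n(u,v)\sqrt{q_n(v)}$, where $q_n$ is the density of $\sqrt n\,r$. By Lemma \ref{l:curv}, $q_n=\Omega(1)$ on $I$. Hence $\sqrt n\,s_j(T_n)=\Omega(s_{j+1}(H_n))$.
\end{proof}

To prove the proposition, we may assume that $\Lambda\le\Lambda_0$. Take $b$ small enough that $\lambda a>2$. The compression of $D$ to functions of the latitude is $T_n$, with $\alpha_n$ the angle between two uniform points of $S^{n-1}$. Lemma \ref{l:rank} applies with $\alpha_0=\pi/2$ and gives the first claim.

The operator $D$ commutes with the orthogonal group of $\mathbb{R}^n$. Consider a nonzero eigenvalue $t$ whose eigenspace contains a function that is not invariant. That eigenspace contains a copy of the spherical harmonics of some positive degree, so its dimension is at least $n$. By (\ref{e:triv}), $(n-1)t^2=O(1/n)$, hence $|t|=O(1/n)$. Together with the first claim, this gives the second.

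\section{Proof of Theorem \ref{t:mix}}

\subsection{Below the threshold}

We first show that $\|d\|_{\mu_i,\mu_j}=O(\sigma^2/\eta)$. By (\ref{e:triv2}), we may assume that $\sigma/\eta$ is below a small absolute constant. Let $m_{ij}=m(\mu_i,\mu_j)$. The triangle inequality gives $m_{ij}\ge m_{ii}/2\ge\eta/2$.

For an upper bound, apply the first claim of Proposition \ref{p:B} to $(\mu_i+\mu_j)/2$. With Lemma \ref{l:lin}, this gives
$$\cos m_{ij}\ge-\tfrac12(\cos m_{ii}+\cos m_{jj})-O(\sigma^2)\ge-\cos R-O(\sigma^2).$$
On the other hand,
$$\cos(\pi-R+\eta/2)\le-\cos R-\frac\eta2\sin\frac R2\le-\cos R-\frac{\eta^2}{2\pi}.$$
Hence $m_{ij}\le\pi-R+\eta/2\le\inj M-\eta/2$, and Proposition \ref{p:A} applies. The bound on $\varepsilon$ then follows from Lemma \ref{l:lin}.

The functions $f\in L^2(\mu)$ with mean zero under every $\mu_i$ form a subspace of codimension at most $k$. For such a function,
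$$|\langle\Phi_hf,f\rangle|\le\varepsilon\Big(\sum_iw_i\|f\|_{L^2(\mu_i)}\Big)^2\le\varepsilon\|f\|^2_{L^2(\mu)}.$$
The min-max principle gives the eigenvalue count. The statement about pinched manifolds follows from (\ref{e:inj}).

\subsection{Above the threshold}

Since $\Lambda_R<4$, we may assume that $\Lambda\le4$. The hypothesis reads $\lambda(\pi-R)>\pi$. Choose $R'\in(R,\pi/2)$ close to $R$, and then $b$ small, so that
$$aR'>R\qquad\text{and}\qquad\lambda a(\pi-R')>\pi.$$
Fix a unit vector $e\in\mathbb{R}^n$. Let $\mu_\pm$ be the law on $M_n$ of
$$\left(r,\ \pm\sqrt{\cos R'}\,e+\sqrt{1-\cos R'}\,\zeta\right),$$
where $r$ has law $p_n$ and $\zeta$ is an independent uniform unit vector orthogonal to $e$. Each $\mu_\pm$ is a $1$-Lipschitz image of the normalized volume of $M_n\times S^{n-2}$. This product has spectral gap at least $n-2$, so $\mu_\pm$ has $O(1/\sqrt n)$-concentration.

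For two independent points, the angle $\alpha$ satisfies
$$\cos\alpha=\pm\cos R'+(1-\cos R')\langle\zeta,\zeta'\rangle,$$
with a plus sign when they come from the same component and a minus sign otherwise. In the first case $(r,r',\alpha)\to(0,0,R')$ in probability, so $m(\mu_\pm)\to\rho(0,0,R')$. This limit is $aR'>R$, because the equator is a geodesic and $aR'<\pi/2\le\inj M_2$.

In the second case, note that $\sqrt n\langle\zeta,\zeta'\rangle$ is bounded in $L^2$ and asymptotically Gaussian. The angle thus satisfies the assumptions of Lemma \ref{l:rank} with $\alpha_0=\pi-R'$. The measures $\mu_+$ and $\mu_-$ are mutually singular. For their equal weight mixture, the off-diagonal block of $D$, compressed to functions of the latitude, is therefore $T_n/2$. Hence $s_j(D)\ge s_j(T_n)/2$, and Lemma \ref{l:rank} concludes the proof.

\section{Proof of Theorem \ref{t:hom}}

In nonnegative curvature, Toponogov's theorem gives
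$$d^2(\exp_xV,z)+d^2(\exp_x(-V),z)\le2d^2(x,z)+2\|V\|^2$$
for $V\in T_xM$. We also have $d^2(x,y)=2\min_z(d^2(x,z)+d^2(y,z))$. Taking for $z$ a midpoint of $x$ and $y$, we obtain, for $V'\in T_yM$,
\begin{multline}\label{e:semi}
d^2(\exp_xV,\exp_yV')+d^2(\exp_x(-V),\exp_y(-V'))\\
\le2d^2(x,y)+4\left(\|V\|^2+\|V'\|^2\right).
\end{multline}

Let $f$ be smooth with mean zero, and solve $-\mathrm{div}\,\nabla\varphi=f$. Then $\|\nabla\varphi\|_2^2\le\|f\|_2^2/\lambda_1(M)$. For small $t$, the map $x\mapsto\exp_x(t\nabla\varphi(x))$ is a diffeomorphism. It sends $\mu$ to a measure $\mu_t$ with density $1+tf+o(t)$, uniformly on $M$.

By homogeneity, $\int d^2(x,y)\dd\mu(y)$ is a constant $c$. Since $\mu_t-\mu$ has total mass zero, the cross terms vanish when we expand around $\mu$. So for $t'=\pm t$,
\begin{align*}
\iint d^2\dd\mu_t\dd\mu_{t'}&=c+\iint d^2\dd(\mu_t-\mu)\dd(\mu_{t'}-\mu)\\
&=c+tt'J+o(t^2),
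\end{align*}
where $J=\iint d^2(x,y)f(x)f(y)\dd\mu(x)\dd\mu(y)$. Integrating (\ref{e:semi}) with $V=t\nabla\varphi(x)$ and $V'=\pm t\nabla\varphi(y)$ gives
$$\pm2t^2J+o(t^2)\le8t^2\|\nabla\varphi\|_2^2.$$
Thus $|J|\le4\|f\|_2^2/\lambda_1(M)$. As the kernel is symmetric and smooth functions are dense, this is the first bound.

For the second, apply Lemma \ref{l:lin} with $h(t)=t^2$ and $\sigma^2=O(1/\lambda_1(M))$. It shows that $\|d\|_{\mu,\mu}$, and then $s_2(D)$, are $O(1/(\lambda_1(M)\,m(\mu)))$. We conclude using $s_1(D)\ge m(\mu)$.

\end{document}
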